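# Counting Inflection Points Does Not Control Roughness in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a regression curve, a bound on the number of inflection points is a strong smoothness assumption. In $d\ge2$ variables, the analogous quantity is the number $n_w$ of connected smooth hypersurfaces on which the Hessian is singular. We study this count within Hölder balls of order $0<\beta<2$.

Every smooth function is a limit, in the Hölder norm, of functions with $n_w\le d$, and $d$ is the smallest such bound. In Gaussian regression with uniform design and integrated squared error, even $n_w\le1$ leaves the minimax rate at its unrestricted value $n^{-2\beta/(2\beta+d)}$.

For functions with *no* inflection point and any given indefinite signature, the minimax risk is at least of order $n^{-2\beta/(2\beta+d-1)}$. Thus, for $d\ge3$, Lipschitz functions without inflection points cannot be estimated at the rate of convex functions. A matching upper bound for this last class is not proved.

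*AMS subject classifications.* Primary 62G08; secondary 62C20, 57R45, 53A07.
*Key words and phrases.* Inflection point; Hessian determinant; Shape restriction; Minimax rate; Surgery.

## 1 Introduction

Qualitative restrictions offer a way to smooth data without specifying a bandwidth. Mächler (1995) made the number $n_w$ of inflection points the principal measure of roughness, and built his "Wp" smoother on it. For curves, theory supports this choice. A Lipschitz regression function can be estimated with squared error of order $n^{-2/3}$, and any fixed bound on $n_w$ improves this to $n^{-4/5}$, the rate for two derivatives (Mammen, 1991). Data can also give informative lower confidence bounds for such counts (Donoho, 1988; Davies, Kovac and Meise, 2009). Feng et al. (2022) give a detailed theory for S-shaped curves.

Does this principle extend to several covariates? An inflection point is then a point at which the Hessian is singular. Convex functions suggest that it might: convexity improves the Lipschitz rate $n^{-2/(d+2)}$ to the second order rate $n^{-4/(d+4)}$ (Bronshtein, 1976; see also Han and Wellner, 2016). The Hessian determinant also governs the asymptotic error of the best piecewise linear approximations of a fixed surface (Mirebeau and Cohen, 2010).

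An example shows what goes wrong. Take a corrugated sheet over the $(x_1,x_2)$-plane with $N$ troughs, and put $N$ small dents in each trough, each of which may be present or absent. Regard the result as a function of three variables which ignores $x_3$. Every point is now an inflection point. Yet an arbitrarily small perturbation removes *all* of them, while the $N^2$ independent choices remain.

**Counting inflections.** Let $Q=[0,1]^d$. "Smooth" means $C^\infty$ on a neighborhood of the domain. The *index* of $f$ at $x$ is the number of negative eigenvalues of $D^2f(x)$, and the *inflection set* is
$$I(f)=\{x\in Q:\det D^2f(x)=0\}.$$
Call a smooth $f$ *regular* if $\nabla\det D^2f\ne0$ on $I(f)$. The Hessian then has a one-dimensional kernel on $I(f)$, since otherwise its adjugate would vanish. The set $I(f)$ is a smooth hypersurface, across which the index changes by one. Its connected components are the *walls* of $f$, and $n_w(f)$ is their number. For $d=1$ this is the number of inflection points.

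Put $\|f\|_\beta=\|f\|_\infty+[f]_\beta$ for $0<\beta\le1$, where $[\cdot]_\beta$ is the Hölder seminorm. For $1<\beta<2$ put $\|f\|_\beta=\|f\|_\infty+\|\nabla f\|_\infty+[\nabla f]_{\beta-1}$. Let $\mathcal H^\beta$ be the unit ball, and
$$\mathcal W_k^\beta=\{f\in\mathcal H^\beta: f\text{ regular},\ n_w(f)\le k\},\qquad
\mathcal N_q^\beta=\{f\in\mathcal W_0^\beta: f\text{ has index }q\}.$$

**Regression.** We observe
$$y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with $X_i$ uniform on $Q$ and $\varepsilon_i\sim N(0,1)$, all independent. Write
$$r_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\int_Q(\hat f-f)^2 .$$
For $d\ge2$ and $0<\beta<2$, Theorem 8 gives the following.

| Restriction within $\mathcal H^\beta$ | Minimax risk |
|---|---|
| $n_w\le k$, with $k\ge d$ | equal to $r_n(\mathcal H^\beta)$ for every $n$ |
| $n_w\le k$, with $k\ge1$ | of exact order $n^{-2\beta/(2\beta+d)}$ |
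| $n_w=0$, index $1\le q\le d-1$ | at least of order $n^{-2\beta/(2\beta+d-1)}$ |

The last rate is slower than $n^{-4/(d+4)}$ exactly when $\beta<2-2/d$. It concerns an empty inflection set, so it also applies if walls are measured by their area or degree instead of their number.

**Earlier work.** Joining fold hypersurfaces by surgery is an idea of Eliashberg (1972). It was developed for Lagrangian projections by Entov (1999) and Álvarez-Gavela (2018). Here the perturbed Lagrangian must in addition remain the graph of a gradient, with a controlled Hölder norm, which restricts the paths along which surgery can be done. The helices of Appendix B are a standard device of convex integration (Gromov, 1986). Khovanskii and Novikov (2006) study the geometry of hypersurfaces with nondegenerate indefinite second fundamental form. None of these geometric results is used in our proofs.

Section 2 shows that $d$ walls always suffice. Section 3 constructs large families with one wall or none, and Section 4 derives the rates.

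## 2 Reducing the Number of Walls

**Theorem 1.** *Let $d\ge2$ and $0<\beta<2$.*

(i) *Every smooth $f$ is a limit in $\|\cdot\|_\beta$ of regular functions with $n_w\le d$.*

(ii) *If a continuous $f$ has a strict local maximum and a strict local minimum in the interior of $Q$, then every regular function sufficiently close to $f$ in the supremum norm has $n_w\ge d$.*

Part (i) is proved in two steps. A fast oscillation makes $f$ regular, at the price of very many walls. These are then joined together.

Call a regular function *transversal* if $I(f)$ is transversal to the faces of $Q$ of all dimensions. We use the following observation twice.

**(R)** *If $\dim\ker D^2f\le1$ on $Q$, then $f+t|x|^2/2$ is regular and transversal for almost all small $t$.*

Indeed, near $I(f)$ the eigenvalue $\mu(x)$ closest to zero is simple, and hence smooth. For small $t$ the new inflection set is $\{\mu=-t\}$, and Sard's theorem applies to $\mu$ and to its restrictions to the faces.

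**Lemma 2.** *For each $m\ge1$ there is a smooth $G$ on $\mathbb R^m$, of period $2\pi$ in each variable, with $\dim\ker D^2G\le1$ everywhere. For $m=2$ it can be chosen so that also $\det D^2G(u,v)<0$ whenever $\cos v=-\cos u$.*

**Proof:** We construct periodic $G$ and $F>0$ such that $(\nabla G,F):\mathbb R^m\to\mathbb R^{m+1}$ is an immersion. Then $dF$ is injective on $\ker D^2G$, which gives the first assertion.

For $m=1$ take $G=\cos u$ and $F=2+\cos u$. Given $G$ and $F$, put
$$\tilde G(x,z)=G(x)+\eta F(x)\cos z,\qquad \tilde F(x,z)=C+F(x)\cos z,$$
with $C>\max F$. As $\eta\to0$, the map $(\nabla_x\tilde G,\ \eta^{-1}\partial_z\tilde G,\ \tilde F)$ converges in $C^1$ to
$$(\nabla G,\ -F\sin z,\ C+F\cos z).$$
The limit is an immersion because $F>0$. By periodicity, any sufficiently small $\eta>0$ completes the induction.

For $m=2$ this gives $G=\cos u+\eta(2+\cos u)\cos v$, where we may take $\eta<1$. Where $\cos v=-\cos u$, its Hessian determinant is
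$$-\eta\cos^2u\,(1-\eta\cos u)(2+\cos u)-\eta^2\sin^4u<0.\qquad∎$$

The second step is the next lemma, which is proved in Appendices A and B.

**Lemma 3 (Joining walls).** *Let $d\ge2$ and $0<\beta<2$. Let $f$ be regular and transversal, with index in $\{a,\dots,b\}$ off $I(f)$. If $d=2$, assume that $I(f)$ does not meet $\partial Q$. Then $f$ is a limit in $\|\cdot\|_\beta$ of regular functions with $n_w\le b-a$.*

**Proof of Theorem 1:** (i): Fix $\gamma\in(\beta,2)$. For $d\ge3$ put $f_N(x)=f(x)+N^{-\gamma}G(Nx)$. Then $\|f_N-f\|_\beta\to0$, and uniformly on $Q$,
$$N^{\gamma-2}D^2f_N(x)=D^2G(Nx)+o(1).$$
The second smallest singular value of $D^2G$ is bounded away from zero. Hence $\dim\ker D^2f_N\le1$ for large $N$.

For $d=2$, take $N$ to be an integer and replace $G(Nx)$ by
$$G\bigl(\pi+\pi N(x_1+x_2),\ \pi N(x_1-x_2)\bigr).$$
The same argument applies. Moreover $\cos v=-\cos u$ on $\partial Q$, so $I(f_N)$ avoids $\partial Q$ for large $N$.

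In both cases apply (R), and then Lemma 3 with $a=0$ and $b=d$.

(ii): A regular $g$ close to $f$ has an interior local maximum, at which $D^2g\le0$. This point either has index $d$ or lies on a wall bordering index $d$. In the same way, index $0$ occurs off $I(g)$. So each of the $d$ ordered eigenvalues of $D^2g$ takes both signs, and therefore vanishes somewhere. On a given wall exactly one of them vanishes, always the same one. Hence there are at least $d$ walls. ∎

## 3 Large Families with One Wall or None

Bars denote closure in the supremum norm.

**Theorem 4.** *Let $d\ge2$ and $0<\beta<2$. Consider either of the cases*

(a) *$\mathcal F=\mathcal W_1^\beta$ and $m=d$;*

(b) *$\mathcal F=\mathcal N_q^\beta$ with $1\le q\le d-1$, and $m=d-1$.*

*There is a $c\in(0,1]$ such that, for every integer $N\ge1$, the set $\overline{\mathcal F}$ contains a family*
$$f_\omega=f_0+\sum_{a=1}^{N^m}\omega_a\varphi_a,\qquad\omega\in\{0,1\}^{N^m},\tag{2}$$
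*in which the $\varphi_a$ have disjoint supports and $\int_Q\varphi_a^2=cN^{-2\beta-m}$.*

The construction alternates between two operations. An unused variable allows us to remove all inflection points. Small bumps then create new ones, of a kind that can be removed again.

Let $g$ be smooth on a compact cube in $\mathbb R^m$. Write $H=D^2g$, and let $H'$ be the leading $(m-1)\times(m-1)$ block of $H$. For $1\le q\le m$, say that $g$ has *type $q$* if

- where $H$ is nonsingular, its index is $q-1$ or $q$;
- where $H$ is singular, $H'$ is nonsingular with index $q-1$.

The empty matrix has determinant one and index zero, so every smooth function of one variable has type 1. By interlacing, the ordered eigenvalues of a function of type $q$ satisfy
$$\lambda_{q-1}<0<\lambda_{q+1},\tag{3}$$
where $\lambda_0=-\infty$ and $\lambda_{m+1}=\infty$.

**Lemma 5 (Removing all inflection points).** *Let $g$ have type $q$ on $K$, and let $J$ be a compact interval. On $K\times J$, the function $(x,z)\mapsto g(x)$ is a $C^\infty$ limit of functions whose Hessian is everywhere nonsingular with index $q$.*

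**Proof:** Put $\sigma=(-1)^q\det H$ and
$$g_\eta(x,z)=g(x)+\eta\,zx_m+\tfrac12A\eta^2z^2\sigma(x).\tag{4}$$
Divide the last row and the last column of $D^2g_\eta$ by $\eta$. This preserves the signature. As $\eta\to0$, the resulting matrix converges uniformly to
$$M=\begin{pmatrix}H&e_m\\ e_m^{\mathsf T}&A\sigma\end{pmatrix},\qquad (-1)^q\det M=A(\det H)^2+(-1)^{q-1}\det H'.$$
The last term is positive on a neighborhood of the compact set $\{\det H=0\}$. So for large $A$ the sum is positive throughout $K$.

By interlacing with $H$ or with $H'$, the index of $M$ lies in $\{q-1,q,q+1\}$. The sign of the determinant leaves only $q$. The same then holds for $D^2g_\eta$ when $\eta$ is small. ∎

**Lemma 6 (A periodic pattern).** *For $1\le q\le m$ there is a smooth $\mathbb Z^m$-periodic function $P$ with the following properties.*

(i) *There are closed balls $B_{q-1},B_q\subset(0,1)^m$ such that $D^2P$ is nonsingular with index $j$ on $B_j$.*

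(ii) *On every cube $[0,N]^m$, $N\in\mathbb N$, the function $P$ is a $C^\infty$ limit of functions of type $q$. For $m\ge2$ these have no inflection points on the boundary of the cube.*

**Proof:** For $m=q=1$ take $P=\cos2\pi x$. Suppose that $P$ is given for $(m,q)$, and choose $j\in\{q-1,q\}$. We construct a pattern for $(m+1,j+1)$. Every pair is reached in this way.

Let $\chi$ be smooth, supported in the interior of $B_j$, and equal to one near its center. Let $u\not\equiv0$ be smooth with compact support in $(0,1)$. Let $\Psi$ be the periodic extension of $\chi(x)u(z)$, and put
$$\tilde P(x,z)=P(x)+c\,\Psi(x,z).$$
Fix $c>0$ so small that $D_x^2\tilde P$ is nonsingular with index $j$ on $B_j\times[0,1]$.

(i): Near the center of $B_j$ the Hessian of $\tilde P$ is block diagonal, with last entry $cu''(z)$. Since $u''$ takes both signs, there are balls with index $j$ and with index $j+1$.

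(ii): By induction and Lemma 5, $P(x)$ is a $C^\infty$ limit on $[0,N]^{m+1}$ of functions $h$ with nonsingular Hessian of index $q\in\{j,j+1\}$. Consider $h+c\Psi$. Off the support of $\Psi$, its Hessian is that of $h$. On the support, once $h$ is close enough to $P$, its leading $m\times m$ block is nonsingular with index $j$. The full Hessian then has index $j$ or $j+1$ there. Thus $h+c\Psi$ has type $j+1$. Its inflection points lie in the support of $\Psi$, which avoids the boundary. ∎

Note that the corrections in (ii) may have to be extremely small when $N$ is large. The pattern $P$ itself does not depend on $N$.

**Proof of Theorem 4:** Take $P$ from Lemma 6, with $q=1$ in case (a). Let $\psi\not\equiv0$ be smooth and supported in $B_q$, and so small that $D^2(P+\psi)$ is nonsingular with index $q$ on $B_q$. Put
$$P_\omega=P+\sum_{a\in\{0,\dots,N-1\}^m}\omega_a\,\psi(\cdot-a).$$
Adding this sum to a sufficiently close approximant from Lemma 6(ii) changes neither its inflection set nor its type. So $P_\omega$ also has property (ii) on $[0,N]^m$. Define on $Q$
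$$f_\omega(x)=c_0N^{-\beta}P_\omega(Nx_1,\dots,Nx_m).\tag{5}$$
The $C^2$ norms of the $P_\omega$ are bounded uniformly in $N$ and $\omega$. Hence $\|f_\omega\|_\beta\le\frac12$ for a small fixed $c_0$. The family has the form (2).

(a): Each $f_\omega$ is a $C^\infty$ limit of functions of type 1 without inflection points on $\partial Q$. By (3) and (R), we may make these regular and transversal, keeping their indices in $\{0,1\}$ and their inflection sets off $\partial Q$. Lemma 3 then gives $f_\omega\in\overline{\mathcal W_1^\beta}$.

(b): Here $f_\omega$ does not depend on $x_d$. Lemma 5, applied to the approximants of type $q$, gives $f_\omega\in\overline{\mathcal N_q^\beta}$. ∎

In particular, the logarithm of the $\epsilon$-covering number of $\mathcal N_q^\beta$ in $L^2$ is at least of order $\epsilon^{-(d-1)/\beta}$. For $\beta<2-2/d$ this exceeds the order $\epsilon^{-d/2}$ of Lipschitz convex functions. The same threshold decides whether the absence of inflection points bounds the total curvature.

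**Proposition 7 (Total curvature).** *Let $d\ge3$, $1\le q\le d-1$ and $0<\beta<2$. Then*
$$\sup_{f\in\mathcal N_q^\beta}\ \int_{[1/4,\,3/4]^d}|\det D^2f|$$
*is infinite for $\beta<2-2/d$ and finite for $\beta>2-2/d$.*

**Proof:** Baer and Jerison (2015) prove that, for compactly supported smooth $u$ and $\phi$,
$$\Bigl|\int\phi\det D^2u\Bigr|\le C\,\|D^2\phi\|_\infty\,\|u\|_{B}^d,$$
where $B$ is the Besov space $B^{2-2/d}_{d,d}(\mathbb R^d)$. For $\beta>2-2/d$, a fixed smooth cutoff of $f\in\mathcal H^\beta$ is bounded in $B$. Since $\det D^2f$ has one sign, finiteness follows.

For the converse take $m=d-1$, and let $g$ be a close approximant to $P$ from Lemma 6(ii). Let $\chi\not\equiv0$ be smooth, periodic, and supported in the translates of $B_q$. On $[0,N]^d$, replace (4) by
$$g(x)+\eta zx_m+\tfrac12z^2a(x),\qquad a=A\eta^2\sigma+cN^{-2}\chi^2.$$
Off the support of $\chi$, the proof of Lemma 5 is unchanged. On that support, $\sigma$ is positive and bounded away from zero. For small $c$ and $\eta$, the leading $m\times m$ block of the Hessian has index $q$ and a bounded inverse there. Its Schur complement is at least
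$$a-C|\eta e_m+z\nabla a|^2\ \ge\ a-C'\bigl(\eta^2+A^2\eta^4N^2+c^2N^{-2}\chi^2\bigr)\ \ge\ a/2 .$$
For the last step, choose $c$ small independently of $N$, then $A$ large, and then $\eta$ small.

The Hessian is therefore nonsingular with index $q$ everywhere. On a fixed fraction of every unit cell, its determinant has absolute value at least $c'N^{-2}$. After rescaling all $d$ variables as in (5), the function lies in $\mathcal N_q^\beta$, and the integral is at least $c''N^{(2-\beta)d-2}$ for large $N$. This tends to infinity if $\beta<2-2/d$. ∎

## 4 Rates of Estimation

Let $r_n^{\rm lin}$ be the minimax risk among estimators that are linear in $y_1,\dots,y_n$, with weights that may depend on the design.

**Theorem 8.** *In model (1), let $d\ge2$ and $0<\beta<2$. The following hold for all $n$, with positive constants depending only on $d$ and $\beta$.*

(i) *For $k\ge d$: $\ r_n(\mathcal W_k^\beta)=r_n(\mathcal H^\beta)$.*

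(ii) *For $k\ge1$: $\ cn^{-2\beta/(2\beta+d)}\le r_n(\mathcal W_k^\beta)\le Cn^{-2\beta/(2\beta+d)}$.*

(iii) *For $1\le q\le d-1$: $\ r_n(\mathcal N_q^\beta)\ge cn^{-2\beta/(2\beta+d-1)}$.*

(iv) *For $1\le q\le d-1$: $\ cn^{-2\beta/(2\beta+d)}\le r_n^{\rm lin}(\mathcal N_q^\beta)\le Cn^{-2\beta/(2\beta+d)}$.*

**Proof:** If $f_j\to f$ uniformly, the laws of the sample converge in total variation. Truncating the loss shows that the risk of any fixed estimator is lower semicontinuous in $f$. Its supremum over $\mathcal F$ therefore equals its supremum over $\overline{\mathcal F}$.

(i): By dilation about the center of $Q$, mollification and multiplication by a factor below one, each $f\in\mathcal H^\beta$ is a uniform limit of smooth functions of norm less than one. Theorem 1(i) gives $\overline{\mathcal W_d^\beta}\supset\mathcal H^\beta$.

(ii), (iii): For the upper bound, divide $Q$ into $N^d$ equal cubes. Estimate the orthogonal projection of $f$ onto the piecewise affine functions by its empirical coefficients. The risk over $\mathcal H^\beta$ is at most $C(N^{-2\beta}+N^d/n)$, and we take $N=\lceil n^{1/(2\beta+d)}\rceil$. This estimator is linear, so it also gives the upper bound in (iv).

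For the lower bounds use (2), with $N=\lceil n^{1/(2\beta+m)}\rceil$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two laws is $\frac12ncN^{-2\beta-m}\le\frac12$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by a constant times $N^m\cdot N^{-2\beta-m}=N^{-2\beta}$.

(iv): A smooth function of one linear form is a $C^\infty$ limit of functions with nonsingular Hessian of index $q$. To see this, rotate the coordinates and work on a larger cube. Lemma 5 with $m=1$ gives index one in two variables, and we add terms $\pm\eta x_j^2$ in the others. Hence, for a small fixed $c$, $\overline{\mathcal N_q^\beta}$ contains
$$\pm cN^{-\beta}e_\xi,\qquad e_\xi(x)=\sqrt2\sin(2\pi\xi\cdot x),\qquad \xi\in\{1,\dots,N\}^d .$$

Put the uniform prior on these functions. In the orthonormal system $(e_\xi)$, the coefficients have mean zero and covariance $vI$, where $v=c^2N^{-2\beta-d}$. The average risk of a linear estimator depends on the prior only through these moments, so we may use the Gaussian prior with the same moments.

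Let $\Phi=(e_\xi(X_i))$ be the design matrix, so that $E\,\Phi^{\mathsf T}\Phi=nI$. By Jensen's inequality, the Bayes risk under the Gaussian prior satisfies
$$E\operatorname{tr}\bigl(v^{-1}I+\Phi^{\mathsf T}\Phi\bigr)^{-1}\ge\frac{N^d}{v^{-1}+n}.$$
Take $N=\lceil n^{1/(2\beta+d)}\rceil$. ∎

*Remark:* For Lipschitz functions of three variables, the unrestricted rate is $n^{-2/5}$ and the convex rate is $n^{-4/7}$. One wall already gives $n^{-2/5}$. With no wall and index one or two, the rate is at best $n^{-1/2}$.

Theorem 1 also limits what data can reveal about the count itself.

**Corollary 9 (Lower confidence bounds).** *In model (1) with $d\ge2$, suppose that a statistic $L$ satisfies $P_f(L\le n_w(f))\ge1-\alpha$ for every regular $f$. Then $P_f(L>d)\le\alpha$ for every continuous $f$, whatever the sample size.*

**Proof:** The conclusion holds if $f$ is regular and $n_w(f)\le d$. Such functions are uniformly dense in $C(Q)$, and uniform convergence implies convergence of the laws in total variation. ∎

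## 5 Summary

On the line, two inflection points can only be removed by flattening the wiggle between them. In several variables, two walls can be joined by a thin neck at almost no cost. Within Hölder balls of order below two, a bound $n_w\le k$ with $k\ge1$ therefore does not improve the minimax rate, and for $k\ge d$ it does not change the minimax risk at all.

Forbidding inflection points altogether saves at most one dimension, unless the Hessian is required to be definite. For this class we have only located the risk between the orders $n^{-2\beta/(2\beta+d-1)}$ and $n^{-2\beta/(2\beta+d)}$. We expect the first exponent to be the correct one for $d\ge3$ and $\beta<2-2/d$, but have not proved it.

## Appendix A Necks and Islands

Let $\phi(\tau)=\exp(-\tau^2/(1-\tau^2))$ for $|\tau|<1$, and $\phi(\tau)=0$ otherwise.

**Lemma 10.** *Let $f$ be regular and $0<\beta<2$. Let $\gamma$ be a smooth embedded compact arc in the interior of $Q$, contained in the interior of a smooth hypersurface $S$. Suppose that along $\gamma$ the restriction of $D^2f$ to the tangent space of $S$ is nonsingular with index $j$.*

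(a) *(Neck.) Suppose that $\gamma$ meets $I(f)$ at exactly two interior points, transversally, and that the index between them is $j+1$. Then there are regular $f_\delta$ whose inflection set is, up to isotopy, obtained from $I(f)$ by removing a disc at each crossing and inserting a tube along $\gamma$.*

(b) *(Island.) Suppose that $d=2$, that $\gamma$ avoids $I(f)$, and that the index on $\gamma$ is $j+1$. Then there are regular $f_\delta$ with one additional closed wall. It encloses a region of index $j$ containing a prescribed point of $\gamma$.*

*In both cases $\|f_\delta-f\|_\beta\to0$ as $\delta\to0$, and $D^2f_\delta\ge D^2f-C\delta I$. The change is supported in an arbitrarily small neighborhood of $\gamma$, and only the indices $j$ and $j+1$ occur there.*

**Proof:** Choose coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$ near $\gamma$ in which $S=\{t=0\}$ and $\gamma$ lies on the $y_1$-axis. Gradients and Hessians still refer to the original coordinates. Put
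$$\kappa=\nabla t^{\mathsf T}\operatorname{adj}(D^2f)\,\nabla t,\qquad \sigma=\kappa^{-1}\det D^2f .$$
Here $\kappa$ is $|\nabla t|^2$ times the determinant of the restriction of $D^2f$ to $\nabla t^\perp$, so it does not vanish near $\gamma$. The function $\sigma$ has the sign of the Schur complement of this restriction. Thus the index is $j$ where $\sigma>0$ and $j+1$ where $\sigma<0$. Moreover
$$\det\bigl(D^2f+\theta\,\nabla t\,\nabla t^{\mathsf T}\bigr)=\kappa\,(\sigma+\theta).\tag{6}$$

(a): Write $y=(y_1,y')$. By transversality and rescaling, we may assume that the coordinates cover $[-2,2]^d$ and that $I(f)$ meets this box exactly in $\{y_1=\pm1\}$. Then $\sigma=e\cdot(y_1^2-1)$ with $e>0$ smooth.

Define $s_\delta$ by $s_\delta''(t)=\phi(t/\delta)$ and $s_\delta(0)=s_\delta'(0)=0$. Both $s_\delta$ and $s_\delta'$ are $O(\delta)$. Let $b\ge0$ be smooth, supported in $(-2,2)$ and equal to one on $[-\frac32,\frac32]$. Put
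$$f_\delta=f+\chi\,s_\delta(t),\qquad\chi=2e\,b(y_1)\,\phi(|y'|)\,b(t),$$
where $\phi(|y'|)=1$ if $d=2$. With fixed smooth matrix functions $A_0$ and $A_1$,
$$D^2f_\delta=D^2f+\chi\,\phi(t/\delta)\,\nabla t\,\nabla t^{\mathsf T}+s_\delta'A_1+s_\delta A_0.\tag{7}$$

The difference $f_\delta-f$ is $O(\delta)$ in $C^1$ and bounded in $C^2$, so it tends to zero in $\|\cdot\|_\beta$. Equation (7) gives the lower bound for $D^2f_\delta$. It also shows that the restriction of the Hessian to $\nabla t^\perp$ changes by $O(\delta)$, so only the indices $j$ and $j+1$ occur.

By (6) and (7),
$$\frac{\det D^2f_\delta}{\kappa e}=\rho_\delta+r_\delta,\qquad
\rho_\delta=y_1^2-1+2b(y_1)\phi(|y'|)\phi(t/\delta).$$
Here $r_\delta$ is compactly supported in the box, and $r_\delta$, $\partial_yr_\delta$ and $\delta\,\partial_tr_\delta$ are uniformly $O(\delta)$.

On the set $|\rho_\delta|\le\frac14$ we have $b(y_1)=1$. There, either $|y_1|\ge\frac12$, or $\phi(|y'|)\phi(t/\delta)\in[\frac14,\frac58]$. In both cases the vector $(\partial_y\rho_\delta,\ \delta\,\partial_t\rho_\delta)$ is bounded away from zero, uniformly in $\delta$. So for small $\delta$, zero is a regular value of $\rho_\delta+\lambda r_\delta$ for every $\lambda\in[0,1]$.

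It follows that $f_\delta$ is regular and that, within the box, its inflection set is isotopic to
$$\{y_1^2=1-2\phi(|y'|)\phi(t/\delta)\}.$$
This set consists of the two sheets $y_1=\pm1$, joined by one neck.

(b): Center the coordinates at the prescribed point, write $\sigma=-e$, and take $\chi=2e\,\phi(y)b(t)$. The same argument applies with $\rho_\delta=-1+2\phi(y)\phi(t/\delta)$. Its zero set is one closed curve, and $\rho_\delta(0,0)=1$. ∎

## Appendix B Admissible Arcs

The aim of this appendix is to prove Lemma 3. A *region* is a component of the open cube with $I(f)$ removed. Each side of a wall belongs to a single region.

**Lemma 11.** *Under the assumptions of Lemma 3, let $R$ be a region of index $j+1$. Suppose that two distinct walls $\Sigma_1,\Sigma_2$ of $R$ have index $j$ on their other sides. Then a perturbation which is arbitrarily small in $\|\cdot\|_\beta$ and supported away from $\partial Q$ keeps $f$ regular, introduces no new index, and lowers $n_w$ by one.*

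**Proof:** Call a unit vector $\xi$ *admissible* at $x$ if the restriction of $H=D^2f(x)$ to $\xi^\perp$ is nonsingular with index $j$. This is an open condition on $(x,\xi)$.

At a point of $R$, it means $\xi^{\mathsf T}H^{-1}\xi<0$. These vectors form a nonempty connected set when $\xi$ and $-\xi$ are identified. At a point of $\Sigma_1$ or $\Sigma_2$, it means that $\xi$ is not orthogonal to $\ker H$.

*The case $d\ge3$.* Choose a smooth arc $\gamma_0(u)$ which crosses $\Sigma_1$, runs through $R$, and ends just after crossing $\Sigma_2$. Let its two end portions be straight, transversal to the walls, and not parallel to $\ker H$ at the crossings.

If these portions are short, each has a constant admissible vector orthogonal to it. By openness and the connectedness just noted, these two vectors extend, up to sign, to a smooth admissible field $\xi(u)$ along $\gamma_0$. By compactness, any pair $(x,\xi')$ within some fixed distance of a pair $(\gamma_0(u),\xi(u))$ is admissible.

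Choose smooth orthonormal fields $e_1(u),e_2(u)\in\xi(u)^\perp$, constant on the end portions. Let $\zeta$ be a smooth cutoff which vanishes near the crossings and beyond them, and equals one on a neighborhood of the part of $\gamma_0$ between the end portions. For large $T$ put
$$\gamma(u)=\gamma_0(u)+T^{-1/2}\zeta(u)\bigl(\cos(Tu)\,e_1(u)+\sin(Tu)\,e_2(u)\bigr).$$
This curve is uniformly close to $\gamma_0$ and has the same two crossings.

Where $\zeta=1$, its speed is of order $T^{1/2}$, while the component of its velocity along $\xi(u)$ is bounded. Each end portion lies exactly in a hyperplane orthogonal to $\xi$. That hyperplane has dimension at least two, so a small perturbation inside it removes any zeros of the velocity. The unit tangent is then everywhere within $O(T^{-1/2})$ of $\xi(u)^\perp$. Since $d\ge3$, a further $C^1$-small perturbation makes $\gamma$ embedded.

Project $\xi(u)$ onto the normal space of $\gamma$ and normalize. For large $T$ the result is admissible. A thin hypersurface through $\gamma$ with this normal field satisfies the assumptions of Lemma 10(a). Removing a disc does not disconnect a hypersurface of dimension at least two, so the neck joins $\Sigma_1$ and $\Sigma_2$ into one wall.

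*The case $d=2$.* All walls are closed curves, so a neck between two distinct walls again joins them into one. We take $S$ to be a slight extension of the arc itself.

If $j=1$, the Hessian is negative definite in $R$. Lemma 10(a) applies to any embedded arc through $R$ which crosses the two walls transversally, in directions outside $\ker H$.

If $j=0$, we need an arc along which $\gamma'^{\mathsf T}H\gamma'>0$. At each point of $R$, the directions with this property form a nonempty open cone, symmetric about the origin. So nearby points can be joined by two segments with the property, and any two points of $R$ by a polygon. After erasing loops, we obtain a simple polygon with the property, whose first side crosses $\Sigma_1$, whose last side crosses $\Sigma_2$, and whose corners lie in $R$.

Use Lemma 10(b) to create disjoint small islands of index zero around the corners. By the lower bound on $D^2f_\delta$, the property persists along the sides. The Hessian is now positive definite at the corners, so they can be rounded off. A small perturbation makes the resulting smooth embedded arc transversal to all walls.

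Form a graph whose vertices are $\Sigma_1$, $\Sigma_2$ and the boundaries of the islands. Its edges are the subarcs of index one between consecutive crossings. The graph is connected, because the arc visits every island and leaves it through the curve by which it entered. Choose a spanning tree, and apply Lemma 10(a) along its edges in disjoint neighborhoods. This merges $\Sigma_1$, $\Sigma_2$ and all the new curves into one wall. ∎

**Proof of Lemma 3:** There are finitely many walls. Apply Lemma 11 to $f$ or to $-f$ for as long as possible. Each step lowers $n_w$ and preserves the assumptions, so the process ends, and the total perturbation can be made arbitrarily small.

At the end, each region has at most one wall leading to a lower index and at most one leading to a higher index. The graph with regions as vertices and walls as edges is connected. It is therefore a path along which the index increases by one at each step. Since all indices lie in $\{a,\dots,b\}$, there are at most $b-a$ walls. ∎

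## References

Álvarez-Gavela, D. (2018). The simplification of singularities of Lagrangian and Legendrian fronts, *Inventiones Mathematicae* **214**: 641–737.

Baer, E. and Jerison, D. (2015). Optimal function spaces for continuity of the Hessian determinant as a distribution, *Journal of Functional Analysis* **269**: 1482–1514.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions, *Siberian Mathematical Journal* **17**: 393–398.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization, *Annals of Statistics* **37**: 2597–2625.

Donoho, D. L. (1988). One-sided inference about functionals of a density, *Annals of Statistics* **16**: 1390–1420.

Eliashberg, Y. (1972). Surgery of singularities of smooth mappings, *Mathematics of the USSR-Izvestiya* **6**: 1302–1326.

Entov, M. (1999). Surgery on Lagrangian and Legendrian singularities, *Geometric and Functional Analysis* **9**: 298–352.

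Feng, O. Y., Chen, Y., Han, Q., Carroll, R. J. and Samworth, R. J. (2022). Nonparametric, tuning-free estimation of S-shaped functions, *Journal of the Royal Statistical Society B* **84**: 1324–1352.

Gromov, M. (1986). *Partial Differential Relations*, Springer, Berlin.

Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation, arXiv:1601.06844.

Khovanskii, A. and Novikov, D. (2006). On affine hypersurfaces with everywhere nondegenerate second quadratic form, *Moscow Mathematical Journal* **6**: 135–152.

Mächler, M. B. (1995). Variational solution of penalized likelihood problems and smooth curve estimation, *Annals of Statistics* **23**: 1496–1517.

Mammen, E. (1991). Nonparametric regression under qualitative smoothness assumptions, *Annals of Statistics* **19**: 741–759.

Mirebeau, J.-M. and Cohen, A. (2010). Anisotropic smoothness classes: from finite element approximation to image models, *Journal of Mathematical Imaging and Vision* **38**: 52–69.

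Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.
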